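# Efficiency Bounds over All Instruments for Linear Functionals of Nonparametric Regression Models with Endogenous Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y=\mu^*(X)+\varepsilon$ with $X$ endogenous. We fix the law of $(X,\varepsilon)$ and ask how far any instrument can reduce the Severini–Tripathi efficiency bound for a linear functional of $\mu^*$. For mean-independent instruments with conditional error variance bounded away from zero and infinity, and $\varepsilon$ not a function of $X$, we find all functionals whose bound can be finite. One instrument serves them all. For instruments independent of $\varepsilon$, we compute the infimum of the bound and determine when one instrument gives every subgroup average a finite bound. Suppose $(X,\varepsilon)$ is standard bivariate normal with correlation $r\in(0,1)$. Then every such instrument that identifies $\mu^*$ leaves it ill-posed. The bound for $\int_{-\infty}^0\mu^*\,d\Phi$ is infinite under a Gaussian first stage, but its infimum over independent identifying instruments is $1/4+\pi/\{8\arcsin(1-r^2)\}$.

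**JEL Classification:** C14, C26

**Keywords:** Efficiency bounds, Instrument strength, Ill-posedness, Wasserstein barycenters

## 1. Introduction

Endogeneity limits the strength of an instrument. In a linear model whose regressor has correlation $r$ with the error, a valid instrument has squared correlation at most $1-r^2$ with the regressor. Under homoscedasticity, endogeneity therefore multiplies the variance of the estimated slope by at least $1/(1-r^2)$, and this factor can be attained. It measures the part of the loss that no search for better instruments can recover.

This paper obtains the corresponding limits for the model
$$Y=\mu^*(X)+\varepsilon,\qquad \mathbb E[\varepsilon|W]=0, \tag{1.1}$$
where $\mu^*\in L_2(X)$ is unknown. Severini and Tripathi (2007, 2012), hereafter ST, derived the efficiency bound for $\mathbb E[\psi(X)\mu^*(X)]$ with a given instrument $W$. It is finite exactly under their *range condition*: $\psi(X)=\mathbb E[\delta(W)|X]$ for some square integrable $\delta$. They showed that if $\mu^*$ is ill-posed, then some identified functional violates the condition. In their Gaussian example every weight satisfying it is infinitely differentiable, so the average of $\mu^*$ over $\{X\le d\}$ is excluded.

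Which of these conclusions are due to endogeneity, and which to the particular instrument? To separate the two, we fix the law of $(X,\varepsilon)$, with $\mathbb E\varepsilon^2=1$, and let $W$ vary. We have three sets of results.

First, for every instrument satisfying the assumptions of ST, the range condition implies
$$\mathbb E\left[\frac{\psi^2(X)}{\mathbb E[(1+\varepsilon^2)^{-1}|X]}\right]<\infty. \tag{1.2}$$
Unless $\varepsilon$ is a function of $X$, there is one such instrument for which the range condition is equivalent to (1.2) (Theorem 2.1). Endogeneity then restricts the tails of $\psi$ but requires no smoothness.

Second, for instruments independent of $\varepsilon$, we give a necessary and sufficient condition for one instrument to handle all indicator weights. We do the same for the existence of an instrument that makes $\mu^*$ identified and well-posed (Theorem 2.2 and Corollary 2.1).

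Third, we compute the infimum of the efficiency bound over independent instruments, for every weight and every law of $(X,\varepsilon)$ (Theorem 2.3). When $(X,\varepsilon)$ is nondegenerate normal, a half-space is the hardest subgroup of a given probability, and its smallest bound has a closed form (Theorem 2.4). This last result is for integral functionals, and for expectation functionals at $\mu^*=0$.

Later work on these functionals includes Santos (2011), Ai and Chen (2012), and Bennett et al. (2023). Smucler, Robins, and Rotnitzky (2025) and Graham and Rotnitzky (2026) prove impossibility results for uniform and local inference that are driven by weak first stages. The minimax bounds of Hall and Horowitz (2005) and Chen and Reiss (2011) take the degree of ill-posedness as given. The optimal instruments of Chamberlain (1987) are the best functions of a given $W$. Our lower bounds differ in that they hold for all instruments in a class, however strong. We know of no earlier sharp bounds of this kind for (1.1).

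Several tools come from other fields. The best approximation of a random variable by one independent of $\varepsilon$ is given by a Wasserstein barycenter (Agueh and Carlier, 2011). This fact underlies the work of Chzhen et al. (2020) and Le Gouic, Loubes, and Rigollet (2020) on fair regression, and our Lemma B.3 is a version of it. Our problem prescribes a conditional expectation, and the barycenter enters through its dual. The instrument in Theorem 2.2 adapts sampling with common randomness, as in Kleinberg and Tardos (2002) and Li and El Gamal (2018). Theorem 2.4 uses the inequality of Borell (1985).

Arguments of functions are suppressed where possible. Numbered results of ST refer to the 2007 version.

## 2. Efficiency bounds over all instruments

Fix a law $P$ for $(X,\varepsilon)$ on $\mathbb R^k\times\mathbb R$, with marginals $P_X$ and $P_\varepsilon$, such that $\mathbb E\varepsilon=0$ and $\mathbb E\varepsilon^2=1$. An *instrument* is a random vector $W$ defined jointly with a pair $(X,\varepsilon)$ of law $P$. Its operator $T:L_2(X)\to L_2(W)$ is $Ta=\mathbb E[a|W]$, with adjoint $T'\delta=\mathbb E[\delta|X]$. We write $\mathcal R$ for range, $\mathcal N$ for null space, and $\|\cdot\|$ for the $L_2$ norm. The range condition is thus $\psi\in\mathcal R(T')$.

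We call an instrument

- *valid* if $\mathbb E[\varepsilon|W]=0$ and $\Omega:=\mathbb E[\varepsilon^2|W]$ is bounded away from zero and infinity, as ST assume;
- *independent* if it is independent of $\varepsilon$, in which case it is valid;
- *complete* if $T$ is injective, so that $\mu^*$ is identified.

Well-posedness means that $\mathcal R(T)$ is closed. By the closed range theorem, $\mu^*$ is identified and well-posed if and only if $\mathcal R(T')=L_2(X)$.

For a valid $W$ and $\psi,g\in L_2(X)$, let
$$V_W(\psi,g):=\inf\{\|\varepsilon\delta+g\|^2:\delta\in L_2(W),\ T'\delta=\psi\}.$$
An infimum or minimum over the empty set is $\infty$. The following lemma restates Corollary 2.1 and Theorem 2.3 of ST in a form that permits comparison across instruments.

**Lemma 2.1.** *Let $W$ be valid and complete, and let $\psi\in\mathcal R(T')$. If $g:=\psi\mu^*-\mathbb E[\psi\mu^*]$ is square integrable, the ST bound for $\mathbb E[\psi\mu^*]$ is $V_W(\psi,g)$. If $X$ has Lebesgue density $f$, the ST bound for $\int\psi_0\mu^*\,dx$ with known weight $\psi_0=\psi f$ is $V_W(\psi,0)$.*

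For $\omega:\mathbb R^k\to[0,1]$, put
$$\mathcal L(\omega):=\{\psi:\mathbb E[\psi^2/\omega]<\infty\},$$
with $0/0:=0$. This subspace equals $L_2(X)$ if and only if $\operatorname{ess\,inf}\omega>0$.

### 2.1. Valid instruments and ill-posedness

Let $\omega_1(x):=\mathbb E[(1+\varepsilon^2)^{-1}|X=x]$. Jensen's inequality gives $\mathbb E[1/\omega_1]\le2$, so $\mathcal L(\omega_1)$ contains every bounded function.

**Theorem 2.1.** *(i) For every valid instrument, $\mathcal R(T')\subseteq\mathcal L(\omega_1)$. If $\Omega\ge\underline\Omega>0$, then*
$$V_W(\psi,0)\ge\frac{\underline\Omega}{1+\underline\Omega}\,\mathbb E[\psi^2/\omega_1].$$

*(ii) Suppose $\varepsilon$ is not almost surely a function of $X$. Then there is a valid and complete instrument with $\mathcal R(T')=\mathcal L(\omega_1)$. It satisfies $V_W(\psi,0)\le C\,\mathbb E[\psi^2/\omega_1]$ for all $\psi$, where $C$ depends only on $P$.*

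Under the condition in (ii), some valid instrument therefore makes $\mu^*$ identified and well-posed if and only if $\operatorname{ess\,inf}\omega_1>0$. A bounded $\mathbb E[\varepsilon^2|X]$ is enough for this.

**Example 2.1.** Let $X\sim N(0,I_k)$ and
$$\varepsilon=rX_1+\rho Z,\qquad 0<r<1,\qquad\rho:=\sqrt{1-r^2}, \tag{2.1}$$
where $Z$ is standard normal and independent of $X$. Every nondegenerate normal law with endogeneity has this form after an affine change of $X$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function. Jensen's inequality, and a split according to whether $|\rho Z|>r|x_1|/2$, give
$$\frac1{1+\rho^2+r^2x_1^2}\le\omega_1(x)\le\frac1{1+r^2x_1^2/4}+2\Phi\Big(-\frac{r|x_1|}{2\rho}\Big).$$
Thus $\omega_1$ is not bounded away from zero. However small $r>0$ is, every valid instrument that identifies $\mu^*$ leaves it ill-posed. A weight satisfies the range condition for some valid instrument if and only if $\mathbb E[(1+X_1^2)\psi^2]<\infty$. □

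### 2.2. Independent instruments

The instrument constructed for Theorem 2.1 is only mean independent of $\varepsilon$. Instruments justified by random assignment are fully independent of it, and they face a tighter limit.

Let $\ell(x,u)$ be the density, with respect to $P_X\otimes P_\varepsilon$, of the absolutely continuous part of $P$. With $\varepsilon,\varepsilon'$ independent draws from $P_\varepsilon$, define
$$\omega_2(x):=\mathbb E\min\{\ell(x,\varepsilon),\ell(x,\varepsilon')\}.$$
This measures the overlap at $x$ between the regressor distributions of two randomly chosen error types. For almost every $x$ we have $\omega_2(x)\le\mathbb E\,\ell(x,\varepsilon)\le1$.

**Assumption 2.1.** *Every function of $X$ that is almost surely equal to a function of $\varepsilon$ is almost surely constant.*

This holds, for instance, if $\ell>0$ almost everywhere.

**Theorem 2.2.** *(i) Let $W$ be independent. If $m\mathbb 1_A\in\mathcal R(T')$ for every Borel set $A$, then $m\in\mathcal L(\omega_2)$.*

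*(ii) If Assumption 2.1 holds and $\mathbb E[1/\omega_2]<\infty$, there is an independent and complete instrument with $\mathcal R(T')=\mathcal L(\omega_2)$.*

Part (i) concerns a weight together with its restrictions to all subgroups. Individual weights are treated in Section 2.3.

The main component of the instrument in (ii) is a random offer. A value $\xi$ of the regressor is offered at a price $\zeta$, and an individual with error $\varepsilon$ accepts if $\ell(\xi,\varepsilon)>\zeta$.

**Corollary 2.1.** *(i) There is an independent instrument for which every indicator satisfies the range condition if and only if Assumption 2.1 holds and $\mathbb E[1/\omega_2]<\infty$.*

*(ii) There is an independent instrument that makes $\mu^*$ identified and well-posed if and only if Assumption 2.1 holds and $\operatorname{ess\,inf}\omega_2>0$.*

**Example 2.2 (Example 2.1 contd.).** Here $\ell(x,u)=\phi((x_1-ru)/\rho)/\{\rho\phi(x_1)\}$, which is positive and strictly decreasing in $|x_1-ru|$. Hence
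$$\omega_2(x)=2\Pr(|x_1-rU|>|x_1-r\varepsilon'|),$$
where $U\sim N(rx_1,\rho^2)$ is independent of $\varepsilon'$. This is a positive, continuous, even function of $x_1$.

The event in question is $\{(\varepsilon'-U)(2x_1/r-U-\varepsilon')>0\}$. It differs from $\{\varepsilon'>U\}$ only on $\{U+\varepsilon'\ge2x_1/r\}$. With $s:=\sqrt{2-r^2}$, these last two events have probabilities $\Phi(-rx_1/s)$ and $\Phi(-(2/r-r)x_1/s)$. The second is negligible relative to the first as $x_1\to\infty$. Therefore
$$\omega_2(x)\asymp\frac1{1+|x_1|}\exp\Big\{-\frac{r^2x_1^2}{2(2-r^2)}\Big\}.$$

Since $r^2<2-r^2$, we have $\mathbb E[1/\omega_2]<\infty$. So one independent instrument identifies $\mu^*$ and gives every bounded weight a finite bound. For $k=1$ this includes the consumer surplus $\int_a^b\mu^*\,dx$ over every bounded interval.

For $2<p<\infty$, Hölder's inequality and its converse show that $L_p(X)\subseteq\mathcal L(\omega_2)$ if and only if $1/\omega_2\in L_{p/(p-2)}(X)$. The latter means $pr^2<(p-2)(2-r^2)$. By Theorem 2.2, for $p\ge2$,
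$$L_p(X)\subseteq\mathcal R(T')\text{ for some independent instrument}\iff p>1+\frac1{1-r^2}.$$
For valid instruments, Example 2.1 gives the threshold $p>2$. □

### 2.3. The smallest efficiency bound

Define
$$v(\psi,g):=\inf\{V_W(\psi,g):W\text{ independent}\},\qquad v(\psi):=v(\psi,0).$$
For an integrable function $F$ of $(X,\varepsilon)$, let $q_F(\cdot|\varepsilon)$ be its conditional quantile function given $\varepsilon$, and set
$$B(F):=\int_0^1\big(\mathbb E\,q_F(s|\varepsilon)\big)^2\,ds.$$
This is the second moment of the barycenter of the conditional laws of $F$. It depends on $P$ alone and involves no instrument.

**Theorem 2.3.** *For every $P$ and all $\psi,g\in L_2(X)$,*
$$v(\psi,g)=\mathbb Eg^2+\sup_{a\in L_2(X)}\big\{2\mathbb E[\psi a]-B(a-\varepsilon g)\big\}. \tag{2.2}$$
*If this is finite, a scalar independent instrument attains it. If a complete independent instrument exists, the infimum defining $v(\psi,g)$ is unchanged when restricted to complete instruments.*

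When such an instrument exists, as it does under Theorem 2.2(ii), Lemma 2.1 makes (2.2) the exact infimum of the ST bound over independent identifying instruments. For integral functionals the infimum is $v(\psi)$, whatever $\mu^*$ may be. For expectation functionals it is $v(\psi)$ at $\mu^*=0$. In general, the triangle inequality gives $|v(\psi,g)^{1/2}-v(\psi)^{1/2}|\le\|g\|$ whenever either term is finite.

In the normal model we can be more explicit. Let $W_0:=(X_1-r\varepsilon)/\rho$. This standard normal instrument is independent of $\varepsilon$, and its correlation $\rho$ with $X_1$ is the largest possible. Let $\psi^\downarrow$ be the nonincreasing function of $X_1$ with the same distribution as $\psi(X)$. Write $\Phi_2(\cdot,\cdot;c)$ for the standard bivariate normal distribution function with correlation $c$.

**Theorem 2.4.** *Let $(X,\varepsilon)$ be as in (2.1).*

*(i) For every $\psi\in L_2(X)$, we have $v(\psi)\le v(\psi^\downarrow)$. Moreover, $v(\psi^\downarrow)$ is the minimum of $\mathbb E\delta^2$ over $\delta\in L_2(W_0)$ subject to*
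$$\mathbb E\delta=\mathbb E\psi,\qquad\mathbb E[(\delta-\psi^\downarrow)\mathbb 1(X_1\le t)]\ge0\quad\text{for all }t. \tag{2.3}$$

*(ii) If $\Pr(X\in A)=\alpha=\Phi(d)\in(0,1)$, then*
$$v(\mathbb 1_A)\le\alpha^2+\frac{\alpha^2(1-\alpha)^2}{\Phi_2(d,d;1-r^2)-\alpha^2}, \tag{2.4}$$
*with equality for $A=\{x:x_1\le d\}$.*

The range condition for $\psi^\downarrow$ under $W_0$ is (2.3) with equality for every $t$. For nonincreasing weights, then, optimizing over all independent instruments amounts to replacing the equalities of the Gaussian first stage by inequalities. No shape restriction is placed on $\mu^*$, and (2.4) does not depend on the dimension of $X$.

**Example 2.3 (Example 2.2 contd.).** Take $k=1$ and $\psi=\mathbb 1_{(-\infty,d]}$. Example 2.2 of ST shows that the bound under $W_0$ is infinite. For $d=0$, the identity $\Phi_2(0,0;c)=1/4+(\arcsin c)/(2\pi)$ gives
$$v(\psi)=\frac14+\frac{\pi}{8\arcsin(1-r^2)}.$$
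At $r=1/2$ this is about $0.713$, compared with $1/2$ for an exogenous regressor. As $r\downarrow0$ it equals $1/2+r/(\sqrt2\,\pi)+O(r^2)$. The unavoidable cost of slight endogeneity is thus of order $r$ for this subgroup, whereas it is of order $r^2$ for a linear slope. □

## 3. Concluding remarks

With a normal regressor and error, ill-posedness survives every valid identifying instrument. The failure of the range condition for indicators does not. Independent instruments can make their bounds finite, and (2.4) gives the exact limit for a half-space.

The instruments we construct depend on $P$. Their purpose is to show that the lower bounds are sharp. Those in Theorems 2.1 and 2.2 give the conditional law of $X$ given $W$ an atom. Inequality (A.1) below, which does not use independence, shows that such atoms are necessary if every indicator is to satisfy the range condition.

Our results concern efficiency bounds, and we do not claim that these are attained by estimators when the first stage is unknown. If the law of $(X,W)$ is known and $\mu^*$ is bounded, a finite bound does give $n^{1/2}$-consistency. Indeed, when $T'\delta=\psi$, the average $n^{-1}\sum_j\delta(W_j)Y_j$ over a random sample is unbiased and has variance $O(1/n)$.

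We leave open the exact infimum over instruments that are homoscedastic but only mean independent.

## Appendix A. Proofs

Several proofs *mix* instruments $W_1,\dots,W_m$ with positive weights $\eta_j$ summing to one. This means drawing $J$ with these probabilities, independently of $(X,\varepsilon)$, then drawing $W_J$ from its conditional law given $(X,\varepsilon)$, and reporting $(J,W_J)$. A mixture of independent instruments is independent, and its operator satisfies $\|Ta\|^2=\sum_j\eta_j\|T_ja\|^2$.

**Proof of Lemma 2.1.** Let $\delta_0$ be the solution of $T'\delta=\psi$ that lies in $\operatorname{cl}\mathcal R(T)$. The ST bound is the squared norm of the projection of $\varepsilon\delta_0+g$ onto
$$\{F\in L_2(W)^\perp:\mathbb E[\varepsilon F|W]\in\operatorname{cl}\mathcal R(T)\}+L_2(W).$$
For the integral functional, $g=0$ and the summand $L_2(W)$ is absent. Including it changes nothing, because $\varepsilon\delta_0\perp L_2(W)$.

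Since $\mathbb E[\varepsilon|W]=0$ and $\operatorname{cl}\mathcal R(T)=\mathcal N(T')^\perp$, the displayed space is the orthogonal complement of $\{\varepsilon b:b\in\mathcal N(T')\}$. The latter is closed by the bounds on $\Omega$. The squared norm of the projection is therefore
$$\min_{b\in\mathcal N(T')}\|\varepsilon(\delta_0+b)+g\|^2=V_W(\psi,g).\qquad\square$$

**Proof of Theorem 2.1.** (i) If $T'\delta=\psi$, the conditional Cauchy–Schwarz inequality gives $\psi^2\le\mathbb E[\delta^2(1+\varepsilon^2)|X]\,\omega_1$. Hence
$$\mathbb E[\psi^2/\omega_1]\le\mathbb E[\delta^2(1+\Omega)]\le(1+1/\underline\Omega)\|\varepsilon\delta\|^2<\infty.$$

(ii) Let $\gamma(u):=(\operatorname{sign}u-\mathbb E\operatorname{sign}\varepsilon)/\mathbb E|\varepsilon|$. This function is bounded, $\mathbb E\gamma(\varepsilon)=0$, and $\mathbb E[\varepsilon\gamma(\varepsilon)]=1$. Put
$$c:=\frac1{2+\sup|\gamma|},\qquad\beta(e):=\frac c{1+e^2},\qquad\kappa_e(u):=1-\beta(e)-e\beta(e)\gamma(u).$$
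Then $|\kappa_e-1|\le1/2$.

Draw $W=(\xi,e)$ from the probability measure $\frac12(1+e^2)P(d\xi,de)$. Given $W$, let the law of $(X,\varepsilon)$ be the sum of a point mass of size $\beta(e)$ at $(\xi,e)$ and the measure $\kappa_e(u)P(dx,du)$. The total mass is one.

Averaged over $W$, the point masses give $(c/2)P$. In particular, $\mathbb E\beta(e)=c/2$ and $\mathbb E[e\beta(e)]=0$, so the second part averages to $(1-c/2)P$. Thus $(X,\varepsilon)$ has law $P$. Also,
$$\mathbb E[\varepsilon|W]=e\beta(e)-e\beta(e)=0,\qquad\Omega=e^2\beta(e)+\int u^2\kappa_e(u)\,P_\varepsilon(du)\in[1/2,2].$$
So $W$ is valid.

For integrable $a$,
$$\mathbb E[a|W]=\beta(e)a(\xi)+\int a(x)\kappa_e(u)\,P(dx,du).$$
The first term has squared norm $(c^2/2)\mathbb E[a^2\omega_1]$. The second is at most $\frac32\mathbb E|a|$ in absolute value. Hence Lemma B.2 applies with $\omega=\omega_1$.

Suppose $\mathbb E[a|W]=0$. Then $\mathbb Ea(X)=0$, and the display reduces to $a(\xi)=e\,\mathbb E[a(X)\gamma(\varepsilon)]$. The law of $W$ is equivalent to $P$, so $a(X)$ is a multiple of $\varepsilon$. Our hypothesis forces $a=0$. The null space in Lemma B.2 is therefore trivial. Lemma B.1(ii) and $\Omega\le2$ complete the proof. □

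**Proof of Theorem 2.2.** (i) *Step 1: a uniform bound.* We use the Baire category argument familiar from Nikodym's boundedness theorem. Taking $A=\mathbb R^k$ shows that $m\in L_2(X)$. The Borel sets modulo null sets form a complete metric space under $P_X(A\triangle A')$. This space is covered by the families
$$\mathcal A_j:=\{A:m\mathbb 1_A=T'\delta\text{ for some }\|\delta\|\le j\}.$$
Each is closed, because $A\mapsto m\mathbb 1_A$ is continuous and $T'$ maps closed balls to weakly compact sets. So some $\mathcal A_j$ contains a ball, with center $A_0$ and radius $\eta$, say.

If $P_X(A)<\eta$, the identity $\mathbb 1_A=\mathbb 1_{A_0\cup A}-\mathbb 1_{A_0\setminus A}$ gives $A\in\mathcal A_{2j}$. Now partition $\mathbb R^k$ into finitely many Borel sets, each of which is a singleton or has probability below $\eta$. Intersecting an arbitrary $A$ with these sets shows that a single $\mathcal A_N$ contains every Borel set.

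*Step 2: random signs.* Given $W$, let $(X',\varepsilon')$ be a conditionally independent copy of $(X,\varepsilon)$. Take a finite Borel partition of $\mathbb R^k$, and let $\sigma$ be a function equal to $1$ or $-1$ on each cell. By Step 1, $\sigma m=T'\delta$ for some $\|\delta\|\le2N$. Thus, for $a\in L_2(X)$,
$$(\mathbb E[ma])^2=(\mathbb E[\delta\,T(\sigma a)])^2\le4N^2\,\mathbb E[\sigma(X)\sigma(X')a(X)a(X')].$$
Averaging over independent fair signs replaces $\sigma(X)\sigma(X')$ by the indicator that $X$ and $X'$ share a cell. Along nested partitions that separate points, dominated convergence gives
$$(\mathbb E[ma])^2\le4N^2\,\mathbb E[a^2(X)\mathbb 1(X=X')]. \tag{A.1}$$

*Step 3: the probability that $X=X'$.* Since $W$ is independent of $\varepsilon$, the variable $\varepsilon'$ is independent of $(X,\varepsilon)$. Likewise, $\varepsilon$ is independent of $(X',\varepsilon')$.

Let $E_0$ be a $P_X\otimes P_\varepsilon$-null set carrying the singular part of $P$. On $\{X=X'\}$ we have $(X,\varepsilon)=(X',\varepsilon)\notin E_0$ almost surely. Therefore the measure $\Pr((X,\varepsilon,\varepsilon')\in\cdot\,,X=X')$ has a density at most $\ell(x,u)$ with respect to $P_X(dx)P_\varepsilon(du)P_\varepsilon(du')$. By symmetry the density is also at most $\ell(x,u')$.

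The right side of (A.1) is thus at most $4N^2\mathbb E[a^2\omega_2]$. Lemma B.1(i) gives $m\in\mathcal L(\omega_2)$.

(ii) *Step 1: the offer.* Put $M:=\mathbb E[1/\omega_2]\ge1$, $\tau:=2/\omega_2$, and $S(x,t):=\Pr(\ell(x,\varepsilon)>t)$. Then $\omega_2(x)=\int_0^\infty S^2(x,t)\,dt$. Markov's inequality gives $S(x,t)\le1/t$, so for almost every $x$,
$$\omega_2(x)/2\le\int_0^{\tau(x)}S^2(x,t)\,dt\le\omega_2(x). \tag{A.2}$$

Draw $W_1=(\xi,\zeta)$ from $(2M)^{-1}\mathbb 1(0<t<\tau(x))P_X(dx)\,dt$, and draw $\varepsilon\sim P_\varepsilon$ independently. Let $Q_u$ be the conditional law of $X$ given $\varepsilon=u$ under $P$, and define
$$\Lambda_u(dx):=\frac{\min\{\ell(x,u),\tau(x)\}}{2M}P_X(dx),\qquad R_u:=\frac{Q_u-\Lambda_u}{1-\Lambda_u(\mathbb R^k)}.$$
For almost every $u$ we have $\Lambda_u\le Q_u/2$. Hence $R_u$ is a probability measure and $R_u\le2Q_u$.

Set $X=\xi$ if $\ell(\xi,\varepsilon)>\zeta$, and otherwise draw $X$ from $R_\varepsilon$. Given $\varepsilon=u$, the first case contributes $\Lambda_u$ to the law of $X$ and the second contributes $Q_u-\Lambda_u$. So $(X,\varepsilon)$ has law $P$, and $W_1$ is an independent instrument.

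For integrable $a$,
$$\mathbb E[a|W_1]=S(\xi,\zeta)a(\xi)+\int\mathbb 1(\ell(\xi,u)\le\zeta)\Big(\int a\,dR_u\Big)P_\varepsilon(du).$$
By (A.2), the squared norm of the first term lies between $\mathbb E[a^2\omega_2]/(4M)$ and $\mathbb E[a^2\omega_2]/(2M)$. The second term is at most $2\mathbb E|a|$ in absolute value. Lemma B.2 applies with $\omega=\omega_2$. The operator $T_1$ of $W_1$ therefore has a finite-dimensional null space in the space $H$ of that lemma.

*Step 2: removing the null space.* Let $a\ne0$ belong to this null space. It has mean zero, so by Assumption 2.1 it is not a function of $\varepsilon$. Put $h:=\arctan(a)/(2\pi)$ and define a binary instrument by
$$\Pr(W_2=1|X,\varepsilon)=1/2+h(X)-\mathbb E[h|\varepsilon].$$
This instrument is independent. Because $h$ is a strictly increasing function of $a$,
$$\mathbb E[a\mathbb 1(W_2=1)]=\mathbb E\operatorname{cov}(a,h|\varepsilon)>0.$$
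Mixing in $W_2$ thus lowers the dimension of the null space. After finitely many such steps we have an independent instrument whose operator $T$ is bounded and injective on $H$.

If $T$ were not bounded below on $H$, there would be unit vectors $a_n$ with $Ta_n\to0$, and hence $T_1a_n\to0$. By Lemma B.2 a subsequence would converge to a unit vector annihilated by $T$, a contradiction. Lemma B.1(ii) now gives the result. □

**Proof of Corollary 2.1.** If Assumption 2.1 fails, some nonconstant indicator $\mathbb 1_A(X)$ is a function of $\varepsilon$. For every independent instrument, $\mathbb 1_A-P_X(A)$ then lies in $\mathcal N(T)$ and is not orthogonal to $\mathbb 1_A$. So $\mathbb 1_A\notin\mathcal R(T')$, and the assumption is necessary in both parts.

The conditions on $\omega_2$ are necessary by Theorem 2.2(i), applied with $m=1$ for part (i) and with every $m\in L_2(X)$ for part (ii). Sufficiency follows from Theorem 2.2(ii). □

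**Proof of Theorem 2.3.** Fix $g$. Call a real random variable $D$, defined jointly with $(X,\varepsilon)$, *admissible* if it is square integrable and independent of $\varepsilon$. Taking $D=\delta(W)$ in one direction and $W=D$ in the other shows that
$$v(\psi,g)=\inf\{\|\varepsilon D+g\|^2:D\text{ admissible},\ \mathbb E[D|X]=\psi\}. \tag{A.3}$$
The objective equals $\mathbb ED^2+2\mathbb E[D\varepsilon g]+\mathbb Eg^2$.

The laws of $(X,\varepsilon,D)$ with $D$ admissible form a convex set. The objective and $\mathbb E[D|X]$ are affine in this law, because the marginal $P$ is fixed. So $v(\cdot,g)$ is convex. It is also nonnegative, and finite at zero.

We next show that it is lower semicontinuous. Let $D_n$ be admissible, with $\mathbb E[D_n|X]\to\psi$ in $L_2(X)$ and $\|\varepsilon D_n+g\|^2\to c<\infty$. The norms $\|D_n\|=\|\varepsilon D_n\|$ are bounded. Along a subsequence, $(X,\varepsilon,D_n)$ therefore converges in law to some $(X,\varepsilon,D)$. Independence is preserved and $\mathbb ED^2\le\liminf\mathbb ED_n^2$, so $D$ is admissible.

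By uniform integrability,
$$\mathbb E[D_nF(X,\varepsilon)]\to\mathbb E[DF(X,\varepsilon)]$$
for bounded continuous $F$. This extends to all $F\in L_2(P)$ by density and Cauchy–Schwarz, which gives $\mathbb E[D|X]=\psi$. It also extends to $F=\varepsilon g$: approximate $g$ by a bounded $\tilde g$ and use $|\mathbb E[D_n\varepsilon(g-\tilde g)]|\le\|D_n\|\,\|g-\tilde g\|$, and likewise for $D$. Hence $\|\varepsilon D+g\|^2\le c$.

This proves lower semicontinuity. Applied to a minimizing sequence, it also shows that (A.3) is attained when finite.

By (A.3) and Lemma B.3, for $a\in L_2(X)$,
$$\begin{aligned}\sup_\psi\{2\mathbb E[\psi a]-v(\psi,g)\}&=\sup_{D\text{ admissible}}\{2\mathbb E[D(a-\varepsilon g)]-\mathbb ED^2\}-\mathbb Eg^2\\&=B(a-\varepsilon g)-\mathbb Eg^2.\end{aligned}$$
A proper, convex, lower semicontinuous function on a Hilbert space equals its biconjugate (the Fenchel–Moreau theorem). This gives (2.2).

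For the last claim, we may assume $v(\psi,g)<\infty$. Mix a minimizer $D$, with weight $1-\eta$, and a complete independent instrument, with weight $\eta$. The mixture is complete. Let $\delta=D/(1-\eta)$ on the first branch and $\delta=0$ on the second. Then $T'\delta=\psi$, and as $\eta\downarrow0$,
$$\|\varepsilon\delta+g\|^2=(1-\eta)\Big\|\frac{\varepsilon D}{1-\eta}+g\Big\|^2+\eta\|g\|^2\to v(\psi,g).\qquad\square$$

**Proof of Theorem 2.4.** Let $T_0$ be the operator of $W_0$. For a Borel set $A$, let $A^\downarrow$ be the half-space $\{x_1\le t\}$ of the same standard normal measure. We use the following theorem of Borell (1985). If $X$ and $\tilde X$ are jointly normal, each $N(0,I_k)$, with cross-covariance $rI_k$ and $0<r<1$, then for all Borel sets $A$ and $E$,
$$\Pr(X\in A,\tilde X\in E)\le\Pr(X\in A^\downarrow,\tilde X\in E^\downarrow).$$
Under (2.1) we may take $\tilde X_1=\varepsilon$.

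*Step 1: rearrangement.* We claim that for every $a\in L_2(X)$,
$$B(a)\ge B(a^\downarrow)=\|T_0a^\downarrow\|^2. \tag{A.4}$$
Fix $A$ and write $p:=\Pr(X\in A|\varepsilon)$ and $\bar p:=\Pr(X\in A^\downarrow|\varepsilon)$. For $b\in[0,1]$, Borell's theorem with $E=\{p>b\}$ gives
$$\mathbb E(p-b)_+=\mathbb E[(p-b)\mathbb 1_E]\le\mathbb E[(\bar p-b)\mathbb 1_{E^\downarrow}]\le\mathbb E(\bar p-b)_+.$$
Since $\mathbb Ep=\mathbb E\bar p$, it follows that
$$\mathbb E\min(p,b)\ge\mathbb E\min(\bar p,b). \tag{A.5}$$

Let $a\ge0$ be bounded and put $p_t(\varepsilon):=\Pr(a>t|\varepsilon)$. Then $q_a(s|\varepsilon)=\int_0^\infty\mathbb 1(s>1-p_t(\varepsilon))\,dt$. With $\varepsilon'$ an independent copy of $\varepsilon$, we obtain
$$B(a)=\int_0^\infty\!\!\int_0^\infty\mathbb E\min\{p_t(\varepsilon),p_{t'}(\varepsilon')\}\,dt\,dt'.$$
Apply (A.5) to each argument of the minimum in turn. Since $\{a^\downarrow>t\}=\{a>t\}^\downarrow$ up to null sets, this gives $B(a)\ge B(a^\downarrow)$.

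The identity $B(a+c)=B(a)+2c\,\mathbb Ea+c^2$ extends the inequality to all bounded $a$. It then extends to $L_2(X)$, because truncation commutes with rearrangement and $B$ is continuous by Lemma B.3.

Finally, $X_1=r\varepsilon+\rho W_0$, so $q_{a^\downarrow}(s|\varepsilon)=a^\downarrow(r\varepsilon-\rho\Phi^{-1}(s))$ for almost every $s$. Its mean is $(T_0a^\downarrow)(-\Phi^{-1}(s))$. This proves (A.4).

*Step 2: reduction to monotone functions.* Let $\mathcal C$ be the cone of square integrable nonincreasing functions of $X_1$, and put
$$J(a):=2\mathbb E[\psi^\downarrow a]-\|T_0a\|^2,\qquad J^*:=\sup_{a\in\mathcal C}J(a).$$
The Hardy–Littlewood inequality says that $\mathbb E[\psi a]\le\mathbb E[\psi^\downarrow a^\downarrow]$. Together with (2.2) and (A.4), it yields $v(\psi)\le J^*\le v(\psi^\downarrow)$. Applying this to $\psi^\downarrow$ gives $J^*=v(\psi^\downarrow)$.

*Step 3: the constrained minimum.* The cone $\mathcal C$ is the closed convex cone generated by $\pm1$ and the indicators $\mathbb 1(X_1\le t)$. So (2.3) is equivalent to
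$$\mathbb E[\psi^\downarrow a]\le\mathbb E[\delta\,T_0a]\quad\text{for all }a\in\mathcal C. \tag{A.6}$$
Any such $\delta$ satisfies $J(a)\le2\mathbb E[\delta\,T_0a]-\|T_0a\|^2\le\|\delta\|^2$ on $\mathcal C$. Hence $J^*\le\|\delta\|^2$.

Conversely, suppose $J^*<\infty$ and take $a_n\in\mathcal C$ with $J(a_n)\to J^*$. Since
$$J^*\ge J\Big(\frac{a_n+a_m}2\Big)=\frac{J(a_n)+J(a_m)}2+\frac14\|T_0(a_n-a_m)\|^2,$$
the sequence $T_0a_n$ converges to some $\delta$. For $a\in\mathcal C$ and $t>0$, letting $n\to\infty$ in $J(a_n+ta)\le J^*$ gives
$$2t\{\mathbb E[\psi^\downarrow a]-\mathbb E[\delta\,T_0a]\}\le t^2\|T_0a\|^2.$$
Dividing by $t$ and letting $t\downarrow0$ proves (A.6). Similarly, $J(ta_n)\le J^*$ gives $t(J^*+\|\delta\|^2)-t^2\|\delta\|^2\le J^*$ for all $t>0$. Equality holds at $t=1$, so the derivative vanishes there and $\|\delta\|^2=J^*$. This proves (i).

*Step 4: half-spaces.* Let $\psi=\mathbb 1(X_1\le d)$. Two conditionally independent copies of $X_1$ given $W_0$ are jointly normal with correlation $\rho^2$. Hence
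$$\Delta:=\operatorname{var}(T_0\psi)=\Phi_2(d,d;\rho^2)-\alpha^2>0.$$
Put $\lambda:=\alpha(1-\alpha)/\Delta$, $a_0:=\alpha+\lambda(\psi-\alpha)\in\mathcal C$, and $\delta:=T_0a_0$. Direct calculation gives
$$\mathbb E\delta=\alpha,\qquad\mathbb E[\delta\psi]=\alpha^2+\lambda\Delta=\alpha,\qquad J(a_0)=\|\delta\|^2=\alpha^2+\lambda^2\Delta.$$

The conditional mean
$$\mathbb E[\delta|X_1]=\alpha+\lambda\Big\{\Phi\Big(\frac{d-\rho^2X_1}{\sqrt{1-\rho^4}}\Big)-\alpha\Big\}$$
is decreasing. Therefore $s\mapsto\mathbb E[\delta\,\mathbb 1(\Phi(X_1)\le s)]$ is concave on $[0,1]$. It takes the values $0,\alpha,\alpha$ at $s=0,\alpha,1$. So it is at least $\min(s,\alpha)=\mathbb E[\psi\,\mathbb 1(\Phi(X_1)\le s)]$, which is (2.3).

Thus $J(a_0)\le v(\psi)\le\|\delta\|^2$, and both ends equal the right side of (2.4). For a general set $A$, apply (i) with $\mathbb 1_A^\downarrow=\psi$. □

## Appendix B. Some useful results

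Write $\|a\|_\omega^2:=\mathbb E[a^2\omega]$. Below, $c$ and $C$ are positive finite constants.

**Lemma B.1.** *Let $0\le\omega\le1$.*

*(i) If $\psi\in L_2(X)$ and $|\mathbb E[\psi a]|\le C\|a\|_\omega$ for all $a\in L_2(X)$, then $\mathbb E[\psi^2/\omega]\le C^2$.*

*(ii) Suppose $\omega>0$ and $c\|a\|_\omega\le\|Ta\|\le C\|a\|_\omega$ on $L_2(X)$. Then $T$ is injective and $\mathcal R(T')=\mathcal L(\omega)$. Each $\psi\in\mathcal L(\omega)$ equals $T'\delta$ for some $\delta$ with $\|\delta\|^2\le c^{-2}\mathbb E[\psi^2/\omega]$.*

**Proof.** (i) Taking $a=\psi/\max(\omega,1/j)$ gives $\mathbb E[\psi^2/\max(\omega,1/j)]\le C^2$. Let $j\to\infty$.

(ii) Injectivity is immediate. If $\psi=T'\delta$, then $|\mathbb E[\psi a]|\le C\|\delta\|\,\|a\|_\omega$, and (i) applies. If $\psi\in\mathcal L(\omega)$, then $|\mathbb E[\psi a]|\le c^{-1}(\mathbb E[\psi^2/\omega])^{1/2}\|Ta\|$. So $Ta\mapsto\mathbb E[\psi a]$ is a bounded linear functional on $\mathcal R(T)$. Its Riesz representer in $\operatorname{cl}\mathcal R(T)$ is the required $\delta$. □

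**Lemma B.2.** *Let $0<\omega\le1$ with $\mathbb E[1/\omega]<\infty$, and let $H$ be the Hilbert space of functions with $\|a\|_\omega<\infty$. Then $H\subseteq L_1(X)$. Suppose that $\mathbb E[a|W]=Ga+Ka$ on $H$, where*

- *$G$ is linear and $c\|a\|_\omega\le\|Ga\|\le C\|a\|_\omega$;*
- *for every $w$, the map $a\mapsto(Ka)(w)$ is linear and $|(Ka)(w)|\le C\,\mathbb E|a|$.*

*Then $T:a\mapsto\mathbb E[a|W]$ is bounded on $H$, and every bounded sequence with $Ta_n\to0$ has a subsequence that converges in $H$. In particular, the null space of $T$ in $H$ is finite dimensional. If it is trivial, $T$ is bounded below on $H$.*

**Proof.** Cauchy–Schwarz gives $\mathbb E|a|\le(\mathbb E[1/\omega])^{1/2}\|a\|_\omega$, which proves the inclusion and the boundedness.

Given the sequence, pass to a weakly convergent subsequence. Then $Ka_n$ converges pointwise and boundedly, hence in $L_2(W)$. So $Ga_n=Ta_n-Ka_n$ converges, and $a_n$ is Cauchy in $H$.

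It follows that the unit ball of the null space is compact. It also follows that unit vectors with $Ta_n\to0$ have a limit point of norm one in the null space. These facts give the last two claims. □

**Lemma B.3.** *Let $a,g\in L_2(X)$ and $F=a-\varepsilon g$. Then*
$$B(F)=\max\{2\mathbb E[DF]-\mathbb ED^2:D\text{ square integrable and independent of }\varepsilon\}.$$
*On $L_2(X)$, the function $B^{1/2}$ is a seminorm bounded by $\|\cdot\|$.*

**Proof.** Put $b(s):=\mathbb E\,q_F(s|\varepsilon)$. Let $U$ be the conditional rank of $F$ given $\varepsilon$, with ties broken by an independent uniform variable. Then $U$ is uniform, independent of $\varepsilon$, and $F=q_F(U|\varepsilon)$ almost surely. Hence $\mathbb E[F|U]=b(U)$. This is square integrable because $(\mathbb E[\varepsilon g|U])^2\le\mathbb E[g^2|U]$. The choice $D=b(U)$ gives the value $\int b^2=B(F)$.

Now take any square integrable $D$ independent of $\varepsilon$. Its quantile function $q_D$ is also its conditional quantile function. The Hardy–Littlewood inequality gives
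$$\mathbb E[DF|\varepsilon]\le\int_0^1q_D(s)q_F(s|\varepsilon)\,ds.$$
We may take expectations and use Fubini's theorem, since $\mathbb E\int|q_Dq_F|\le\|D\|(\|a\|+\|g\|)$. Therefore
$$2\mathbb E[DF]-\mathbb ED^2\le\int(2q_Db-q_D^2)\le\int b^2.$$

Optimizing over the scale of $D$ shows that $B(a)^{1/2}$ is the supremum of $|\mathbb E[Da]|$ over such $D$ with $\|D\|\le1$. This proves the last statement. □
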